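\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bY}{\bm{Y}}

\title{\bf Learning Outcome Weights from Matched Pairs with Continuous Treatment: A Sharp Smoothness Threshold and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In precision medicine, the weights that clinicians place on competing outcomes can be learned from the doses they assign. Wang and Wang (2024) do so under a softmax assignment model, but their method needs accurate estimates of every patient's dose-response curves. We study how far this requirement can be removed. We consider $N$ matched pairs with bounded outcomes. The two patients in a pair share unknown curves with bounded H\"older norm of order $s$, and the curves vary arbitrarily between pairs. With a continuous dose and under a rank condition, the weights are identifiable over this class if and only if $s>1/3$. The minimax rate is $N^{-(3s-1)/(6s+1)}$ for $1/3<s\le1$ and $N^{-2s/(4s+3)}$ for $s\ge1$, and it is attained without fitting any curve. The lower bounds use binary outcomes and hold in arbitrarily small neighborhoods of a smooth reference model, even when one of the two curves is known. With finitely many doses, no fixed number of patients per stratum gives identifiability. We also treat $n$ unmatched patients with a common weight and a covariate with $d$ equally likely levels. For a continuous dose with $s>1/3$ and the same rank condition, uniformly consistent estimation is possible exactly when $n\gg\sqrt d$. Finitely many doses require $n\ge d^{1-o(1)}$.
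\end{abstract}

\section{Introduction}

An individualized dose usually has to balance efficacy against toxicity, and the exchange rate between the two is rarely recorded. Luckett et al.\ (2017) proposed to recover it from the decisions of clinicians who try to act in their patients' interest. Wang and Wang (2024) developed this idea for continuous treatment. In their model the density of the assigned dose is proportional to the exponential of a weighted sum of two dose-response curves. They fit the curves, maximize a pseudo-likelihood, and obtain root-$n$ inference for the weights.

Their theory assumes that the fitted composite curve has uniform error $o_p(n^{-1/2})$. Debiased methods for softmax choice models allow slower nuisance estimation (van der Laan et al., 2025), but they also rely on rate conditions. Such conditions fail if the curves depend on an unmeasured factor, or on a covariate with more levels than there are patients. One may then know only that certain patients are alike. Matching does not solve the problem in an obvious way, because the nuisance parameter in each matched set is a pair of functions, and those functions determine both the doses and the outcomes.

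In this paper we find what can be learned from matched pairs. Suppose that the outcomes are bounded, that the curves lie in a H\"older ball of order $s$, and that the rank condition of Assumption~\ref{rank} holds. Suppose also that this class contains a smooth reference model as in Assumption~\ref{reference}. The results for $N$ pairs are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Dose & Smoothness & Identifiable & Minimax error\\
\hline
Continuous & $s\ge1$ & Yes & $N^{-2s/(4s+3)}$\\
Continuous & $1/3<s\le1$ & Yes & $N^{-(3s-1)/(6s+1)}$\\
Continuous & $0<s\le1/3$ & No & Does not tend to zero\\
\hline
\end{tabular}
\end{center}
The bounds match up to constants, and the endpoint $s=1/3$ is included. Thus consistency survives the removal of the outcome model when $s>1/3$, while the root-$N$ rate is lost for every $s$. Continuity of the dose is essential. If the dose takes finitely many values, identifiability fails for matched sets of every fixed size.

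The closest statistical work concerns nonseparable panel models. Hoderlein and White (2012) and Chernozhukov et al.\ (2015) identify average derivatives among ``stayers'', whose regressor is the same in two periods. Chernozhukov et al.\ (2019) show nonidentification away from stayers in panel choice models, and Graham and Powell (2012) obtain irregular rates in a random coefficient model. For differentiable curves, our identifying equation combines the stayer formula with the integration by parts used by Powell et al.\ (1989) and Hyv\"arinen (2005). The threshold, the rates and the matching constructions are new, to our knowledge. Our argument for finitely many doses is a moment space argument in the spirit of Chamberlain (2010). For a covariate with $d$ levels, Zeng et al.\ (2024) show that the average treatment effect needs a sample size nearly linear in $d$, whereas $n\gg\sqrt d$ suffices under effect homogeneity. We obtain a similar gap from the type of treatment, with heterogeneous effects on both sides.

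The exponent $1/3$ comes from a cubic remainder, as it does in Onsager's problem of energy conservation (Constantin et al., 1994). The idea of producing such a remainder from interacting Fourier modes at many scales is borrowed from Eyink (1994) and from the work of Kahane (2005) on winding numbers; see also the recent preprint arXiv:2612.23661 on the latter problem. Showing that one identity fails is not enough here. We must match the whole law of a pair, using probability distributions over admissible curves.

Section 2 gives the model, the estimator and the identifiability theorem. Section 3 gives the rates. Section 4 applies the results to unmatched patients, and Section 5 discusses their limits. All proofs are in the appendix.

\section{Method}

A stratum has an observed covariate $X$ in a compact set $\mathcal X\subset\mathbb R^p$ and an unobserved pair of curves $\bQ=(Q_Y,Q_Z)^\top:\mathcal A\to[0,1]^2$. The dose space is $\mathcal A=[0,1]$ unless we say that it is finite. The parameter $\vartheta=(\beta,\theta)$ lies in a compact box $\Omega\subset(0,\infty)\times\mathbb R^p$ with nonempty interior. As in Wang and Wang (2024), the weight of the first outcome is $w(x;\theta)=\operatorname{expit}(x^\top\theta)$, and $\beta$ measures how strongly assignment favors better doses. Put
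\[
\eta(x;\vartheta)=\beta\,\big(w(x;\theta),\,1-w(x;\theta)\big)^\top .
\]
Patient $i$ of the stratum has dose $A_i$ and outcomes $\bY_i=(Y_i,Z_i)^\top\in[0,1]^2$.

\begin{assumption}[Matching]\label{matching}
Strata are independent and identically distributed. Given $(X,\bQ)$, the patients of a stratum are independent and identically distributed, and $\E(\bY_i\mid X,\bQ,A_i)=\bQ(A_i)$.
\end{assumption}

\begin{assumption}[Treatment assignment]\label{assignment}
Given $(X,\bQ)$, each dose has density
\begin{equation}\label{softmax}
f(a)=\frac{\exp\{\eta^\top\bQ(a)\}}{\int_{\mathcal A}\exp\{\eta^\top\bQ(t)\}\,dt},\qquad \eta=\eta(X;\vartheta).
\end{equation}
The integral is a sum when $\mathcal A$ is finite.
\end{assumption}

For $s>0$, let $m$ be the largest integer strictly below $s$, and define
\[
\|g\|_s=\sum_{j=0}^m\|g^{(j)}\|_\infty+\sup_{a\ne b}\frac{|g^{(m)}(a)-g^{(m)}(b)|}{|a-b|^{s-m}} .
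\]

\begin{assumption}[Smoothness in the dose]\label{smooth}
$\|Q_Y\|_s\le L$ and $\|Q_Z\|_s\le L$ almost surely.
\end{assumption}

No smoothness in $X$ is assumed, and $\bQ$ may be an unmeasured confounder. We observe $N$ copies of $O=(X,A_1,\bY_1,A_2,\bY_2)$.

To motivate the estimator, differentiate \eqref{softmax} and multiply by $f$. This gives
\begin{equation}\label{identity}
f^2\,\eta^\top\bQ'=\tfrac12(f^2)'.
\end{equation}
The average of $f^2$ over strata is the density of $(A_1,A_2)$ on the diagonal. The average of $f^2\bQ'$ can be read from outcome differences near the diagonal. We therefore integrate \eqref{identity} against a test function and smooth across the diagonal.

Fix $h_0\in(0,1/4)$ and a measurable vector-valued function $\phi(x,a)$ that vanishes for $a\notin[2h_0,1-2h_0]$ and has bounded $a$-derivatives of every order, including order zero. Fix an even $C^\infty$ kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for integers $1\le j\le2s$. Let $K_h(t)=K(t/h)/h$, let $K_h'$ be its derivative, and define
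\begin{align*}
\psi_h(O;\vartheta)={}&-K_h'(A_1-A_2)\,\phi(X,A_2)\,\eta(X;\vartheta)^\top(\bY_1-\bY_2)\\
&+\tfrac12K_h(A_1-A_2)\,\partial_a\phi(X,A_2).
\end{align*}
Write $\Psi_h(\vartheta)=\E\psi_h(O;\vartheta)$ and
\[
\gamma=\min(3s-1,\;2s).
\]

\begin{algorithm}[ht]
\caption{Weight estimation from $N$ matched pairs, for $s>1/3$}
\begin{algorithmic}[1]
\State Set $h=h_0N^{-1/(2\gamma+3)}$.
\State Form $\hat\Psi_h(\vartheta)=N^{-1}\sum_{i=1}^N\psi_h(O_i;\vartheta)$.
\State Return a minimizer $\hat\vartheta_N$ of $\|\hat\Psi_h(\vartheta)\|$ over $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Rank]\label{rank}
For a fixed $\kappa>0$, all $0<h\le h_0$ and all $\vartheta,\vartheta'\in\Omega$,
\[
\|\Psi_h(\vartheta)-\Psi_h(\vartheta')\|\ge\kappa\|\vartheta-\vartheta'\| .
\]
\end{assumption}

This is a condition on the observed law. Some such condition is needed, since for example $\theta$ has no effect when $Q_Y=Q_Z$. Let $\mathcal P_s$ be the class of models satisfying Assumptions \ref{matching}--\ref{rank}. Our negative results perturb one model of the kind studied by Wang and Wang.

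\begin{assumption}[Reference model]\label{reference}
There is a model satisfying Assumptions \ref{matching} and \ref{assignment} in which the parameter $\vartheta_0$ is interior to $\Omega$, $X$ has finite support, and $\bQ=\bQ^*(X,\cdot)$ for a nonrandom $\bQ^*$ with values in $(0,1)^2$. If $\mathcal A=[0,1]$, these curves are $C^\infty$, their $\|\cdot\|_s$ norms are less than $L$, and Assumption~\ref{rank} holds with $2\kappa$.
\end{assumption}

\begin{remark}
For smooth curves and finitely supported $X$, the identifiability condition of Wang and Wang (their Assumption 7) implies our rank condition for suitable $\phi$, $h_0$ and $\kappa$. Their condition says that the two components of $\partial_a\bQ^*(x,\cdot)$ are linearly independent at a set of support points spanning $\mathbb R^p$. For each such $x$, include in $\phi$ the block $1(X=x)\chi(a)\partial_a\bQ^*(x,a)$, where $\chi\ge0$ is a sufficiently wide cutoff. As $h\to0$, the coefficient of $\eta(x;\vartheta)$ in that block of $\Psi_h$ tends to the positive definite matrix $\Pr(X=x)\int\chi f^2\,\partial_a\bQ^*\partial_a\bQ^{*\top}$. Finally, $\vartheta$ is a Lipschitz function of these values of $\eta$, because $\beta=\eta_1+\eta_2$ and $x^\top\theta=\log(\eta_1/\eta_2)$.
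\end{remark}

Call a model \emph{$\delta$-local} if $X$ has its reference law, the two outcomes of a patient are conditionally independent and binary, and
\[
Q_Z=Q_Z^*(X,\cdot),\qquad \|Q_Y-Q_Y^*(X,\cdot)\|_s\le\delta\quad\text{almost surely}.
\]
For finite $\mathcal A$, the maximum norm replaces $\|\cdot\|_s$.

\begin{theorem}[\textbf{Identifiability}]\label{ident}
\leavevmode
\begin{enumerate}
\item[(a)] If $s>1/3$, two models in $\mathcal P_s$ with the same law of $O$ have the same parameter.
\item[(b)] Let $0<s\le1/3$ and $\delta>0$, and let Assumption~\ref{reference} hold. For every $\vartheta_1$ sufficiently close to $\vartheta_0$, there are $\delta$-local models in $\mathcal P_s$ with parameters $\vartheta_0$ and $\vartheta_1$ and the same law of $O$.
\item[(c)] Let $\mathcal A$ be finite, let $k\ge1$ and $\delta>0$, and let Assumption~\ref{reference} hold. There is a law for the data of a stratum of $k$ patients that is generated, for every $\vartheta_1$ in a neighborhood of $\vartheta_0$, by a $\delta$-local model with parameter $\vartheta_1$.
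\end{enumerate}
\end{theorem}

\begin{remark}
The failures in (b) and (c) are not caused by collinear outcomes. If the reference curves satisfy the full rank covariance condition of Wang and Wang, then for small $\delta$ so does every pair of curves in these models.
\end{remark}

\section{Theorems}

The first result bounds the error of Algorithm 1. Constants may depend on the quantities defining $\mathcal P_s$ and, in lower bounds, on $\delta$ and the reference model. They do not depend on the sample size.

\begin{theorem}[\textbf{Rate of convergence}]\label{upper}
Let $s>1/3$. For all $N\ge1$,
\[
\sup_{\mathcal P_s}\E\|\hat\vartheta_N-\vartheta\|\le CN^{-\gamma/(2\gamma+3)} .
\]
\end{theorem}

The next result shows that no other use of the data improves this rate, for $\beta$ or for any preference coefficient.

\begin{theorem}[\textbf{Minimax lower bound}]\label{lower}
Let $s>1/3$ and $\delta>0$, and let Assumption~\ref{reference} hold. For every coordinate $\vartheta^{(l)}$ of $\vartheta$, every $N\ge1$ and every estimator $\tilde\vartheta^{(l)}$ based on $N$ pairs,
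\[
\sup\E\big|\tilde\vartheta^{(l)}-\vartheta^{(l)}\big|\ge C^{-1}N^{-\gamma/(2\gamma+3)},
\]
where the supremum is over the $\delta$-local models in $\mathcal P_s$.
\end{theorem}

\begin{remark}
If $s\ge1$ and the reference curves have nonvanishing derivatives, all $\delta$-local curves are monotone for small $\delta$. In this range, knowing that efficacy and toxicity increase with the dose does not improve the rate.
\end{remark}

The two expressions for $\gamma$ have a common explanation. A change in $\vartheta$ changes the antisymmetric part of the joint dose and outcome density. We absorb the change by adding small random waves to the curves. Three waves with frequencies $j$, $j'$ and $j+j'$ and coupled phases contribute a multiple of
\[
\sin jt+\sin j't-\sin(j+j')t,
\]
where $t$ is the difference between the two doses. Such triples move a discrepancy from frequency one to frequencies near $W$, where it is hard to detect. Repeated doubling can move a discrepancy of size $W^{-(3s-1)}$, and steps of length one can move a discrepancy of size $W^{-2s}$. At $s=1/3$ the doubling can continue forever, and the discrepancy disappears.

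\section{Application to Unmatched Patients}

We return to the sampling scheme of Wang and Wang, with $n$ independent patients and no unmeasured confounding. Take a common weight, so that $X\equiv1$. Each patient has an observed covariate $V$, uniform on $\{1,\dots,d\}$, and curves $\bQ(V,\cdot)$. The $d$ pairs of curves are nonrandom and unknown, and doses follow \eqref{softmax}. When $n<d$ some levels are never observed, so the curves cannot be estimated uniformly.

For a continuous dose, consider all such models for which two patients from one randomly chosen level follow a model in $\mathcal P_s$. For finite $\mathcal A$, consider all $\delta$-local models, for a fixed $\delta>0$. In either case let $\mathcal R(n,d)$ be the minimax value of $\E\|\tilde\vartheta-\vartheta\|$.

\begin{theorem}[\textbf{Sample size with many covariate levels}]\label{levels}
Let Assumption~\ref{reference} hold with $X\equiv1$, and put $N=\max(1,n^2/d)$. The constants below do not depend on $n$ or $d$.
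\begin{enumerate}
\item[(a)] For a continuous dose and $s>1/3$,
\begin{align*}
\mathcal R(n,d)&\le CN^{-\gamma/(2\gamma+3)}&&\text{if }n\le d,\\
\mathcal R(n,d)&\ge C^{-1}N^{-\gamma/(2\gamma+3)}&&\text{if }n\le d^{2/3}.
\end{align*}
Hence, as $d\to\infty$, $\mathcal R(n,d)\to0$ if and only if $n/\sqrt d\to\infty$.
\item[(b)] For a continuous dose and $s\le1/3$, $\mathcal R(n,d)\ge C^{-1}$ if $n\le d^{2/3}$.
\item[(c)] For finite $\mathcal A$ and each $\tau\in(0,1)$, $\mathcal R(n,d)\ge C_\tau^{-1}$ if $n\le d^{1-\tau}$.
\end{enumerate}
The lower bounds also hold for $\beta$ and $\theta$ separately.
\end{theorem}

For $\sqrt d\ll n\le d^{2/3}$, almost all patients are alone in their level. Part (a) shows that discarding them loses nothing in rate.

\section{Discussion}

A continuous dose is usually regarded as a complication. For learning outcome weights it is also a source of identification, because \eqref{softmax} implies the quadratic relation \eqref{identity}, which two patients can reveal. On a finite grid there is no homogeneous polynomial relation of any degree to take its place. Our results show exactly how much smoothness the quadratic relation needs, and that estimation based on it is rate optimal.

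The results have several limits. The estimator uses $s$ to choose its kernel and bandwidth. It recovers the weights, and we make no claim about the optimal dose within a stratum. The lower bounds use binary outcomes, as in the utility table for radiation oncology in Wang and Wang (2024), and they need not hold under an additive error model. We do not quantify the neighborhood in Theorem~\ref{ident}(c), which may be small for a fine grid or a large stratum. We also leave open the threshold and the rates for a continuous dose with three or more patients per stratum, and the exact rate in Theorem~\ref{levels}(a) when $n\gg d^{2/3}$.

\section{Appendix}

The constant $C$ may change from line to line. Periodic means $2\pi$-periodic. We use the standard facts that $\|g_1g_2\|_s\le C\|g_1\|_s\|g_2\|_s$, that composition with a smooth function preserves H\"older bounds, and that $\|\cos(j\,\cdot+t)\|_s\le C(1+|j|)^s$.

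\subsection*{Upper bounds}

\begin{lemma}[Smoothness of correlations]\label{correlation}
Let $\sigma>0$. Let $I(t)=\int_0^{2\pi}\prod_ig_i(b+\tau_it)\,db$, where the product has two or three periodic factors, $\|g_i\|_\sigma\le1$ and $\tau_i\in[0,1]$. Let $\Lambda$ be a finite signed measure on $[-1,1]$ that annihilates polynomials of degree at most $2\sigma$. Then
\[
\Big|\int I(hv)\,d\Lambda(v)\Big|\le Ch^{2\sigma},\qquad0<h\le1,
\]
where $C$ depends only on $\sigma$ and $\Lambda$.
\end{lemma}

\begin{proof}
Take the Littlewood--Paley decomposition $g_i=\sum_{j\ge0}g_{ij}$. Here $\|g_{ij}\|_\infty\le C2^{-j\sigma}$, and the frequencies of $g_{ij}$ have absolute value at most $2^{j+1}$ and, for $j\ge1$, at least $2^{j-1}$. A product of blocks integrates to zero if its largest index exceeds all the others by four or more. Let $I_j$ collect the remaining terms whose largest index is $j$. Two of their indices are at least $j-3$, and the sum over a third index converges. Hence $\|I_j\|_\infty\le C2^{-2j\sigma}$.

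Put $m=\lfloor2\sigma\rfloor+1$. Bernstein's inequality gives $\|I_j^{(m)}\|_\infty\le C2^{jm-2j\sigma}$. By Taylor's theorem,
\[
\Big|\int I_j(hv)\,d\Lambda(v)\Big|\le C2^{-2j\sigma}\min\{1,(2^jh)^m\}.
\]
Since $m>2\sigma$, the sum over $j$ is at most $Ch^{2\sigma}$.
\end{proof}

\begin{lemma}[Bias]\label{bias}
Let Assumptions \ref{matching}--\ref{smooth} hold with $s\ge1/3$ and true parameter $\vartheta$. Then $\|\E\{\psi_h(O;\vartheta)\mid X,\bQ\}\|\le Ch^\gamma$ for $0<h\le h_0$.
\end{lemma}

\begin{proof}
Fix the stratum and one component $\phi(\cdot)$ of $\phi(X,\cdot)$. Put $u=\log f$. Then $f\ge C^{-1}$ and $\|f\|_s+\|u\|_s\le C$. Since $\eta^\top\{\bQ(a)-\bQ(b)\}=u(a)-u(b)$, the conditional mean is $-\int K_h'F+\int K_hH$, where
\begin{align*}
F(t)&=\int\phi(b)f(b+t)f(b)\{u(b+t)-u(b)\}\,db,\\
H(t)&=\frac12\int\phi'(b)f(b+t)f(b)\,db .
\end{align*}

\emph{Case $1/3\le s\le1$.} For $x,y$ in a compact subset of $(0,\infty)$,
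\[
\tfrac12(x^2-y^2)=xy\sinh\{\log(x/y)\}=xy\log(x/y)+O(|x-y|^3).
\]
Therefore, for a number $c_1$ not depending on $t$,
\[
F(t)=\frac12\int\{\phi(b-t)-\phi(b)\}f(b)^2\,db+O(|t|^{3s})=-tH(0)+c_1t^2+O(|t|^{3s}).
\]
Similarly, $xy=\{x^2+y^2-(x-y)^2\}/2$ gives $H(t)=H(0)+c_2t+O(|t|^{2s})$. As $K$ is even and integrates to one,
\[
-\int K_h'F=-H(0)+O(h^{3s-1}),\qquad\int K_hH=H(0)+O(h^{2s}).
\]
Their sum is $O(h^\gamma)$.

\emph{Case $s>1$.} Put $\ell=f\log f$, so that $F(t)=\int\phi(b)\{\ell(b+t)f(b)-f(b+t)\ell(b)\}\,db$. Differentiating and integrating by parts in $b$ gives $F'=F_1+F_2$, where
\begin{align*}
F_1(t)&=-\int\phi'(b)\{\ell(b+t)f(b)-f(b+t)\ell(b)\}\,db,\\
F_2(t)&=-\int\phi(b)\{\ell(b+t)f'(b)-f(b+t)\ell'(b)\}\,db .
\end{align*}
The conditional mean is $\int K_h(F_1+F_2+H)$. Since $\ell'=(1+u)f'$, we have $F_1(0)=0$ and $F_2(0)=\int\phi ff'=-H(0)$.

Only arguments in $[h_0,1-h_0]$ occur, so a fixed cutoff extends all factors to periodic functions. Lemma~\ref{correlation}, with $\sigma=s$ and $\Lambda$ equal to $K(v)\,dv$ minus the unit mass at zero, gives $\int K_h(F_1+H)=H(0)+O(h^{2s})$. For the remaining term,
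\[
F_2'(t)=-\int\phi(b)f'(b)f'(b+t)\{u(b+t)-u(b)\}\,db=-t\int_0^1I_\tau(t)\,d\tau,
\]
where $I_\tau(t)=\int(\phi f')(b)\,f'(b+t)\,u'(b+\tau t)\,db$. Thus
\[
\int K_hF_2-F_2(0)=-h^2\int_0^1\int K(v)\int_0^vy\,I_\tau(hy)\,dy\,dv\,d\tau .
\]
The functional $I\mapsto\int K(v)\int_0^vyI(y)\,dy\,dv$ is a finite signed measure on $[-1,1]$. It sends $y^j$ to $\int v^{j+2}K(v)\,dv/(j+2)$, which is zero for $0\le j\le2s-2$. Lemma~\ref{correlation} with $\sigma=s-1$ bounds the last display by $Ch^{2s}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ident}(a)}]
The function $\Psi_h$ depends only on the law of $O$. If models with parameters $\vartheta$ and $\vartheta'$ generate this law, Assumption~\ref{rank} and Lemma~\ref{bias} give $\kappa\|\vartheta-\vartheta'\|\le Ch^\gamma$. Let $h\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
The outcomes and the dose densities are bounded. Hence $\psi_h$ and its $\vartheta$-derivatives up to order $p+1$ have second moments at most $Ch^{-3}$. The Sobolev inequality on $\Omega$ gives
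\[
\E\sup_\Omega\|\hat\Psi_h-\Psi_h\|^2\le C\sum_{|\alpha|\le p+1}\int_\Omega\E\|\partial^\alpha(\hat\Psi_h-\Psi_h)\|^2\le\frac{C}{Nh^3}.
\]
By Assumption~\ref{rank} and the definition of $\hat\vartheta_N$,
\[
\kappa\|\hat\vartheta_N-\vartheta\|\le\|\Psi_h(\hat\vartheta_N)\|+\|\Psi_h(\vartheta)\|\le2\|\Psi_h(\vartheta)\|+2\sup_\Omega\|\hat\Psi_h-\Psi_h\| .
\]
By Lemma~\ref{bias} the risk is at most $C\{h^\gamma+(Nh^3)^{-1/2}\}$. Substitute the value of $h$.
\end{proof}

\subsection*{Lower bounds}

Fix $s\ge1/3$ and $0<\zeta\le1/6$. Let $\mathcal G_\zeta$ be the set of periodic functions with $\|g-1\|_s\le\zeta$, with the Borel structure of the uniform norm. A finite measure on periodic functions is \emph{stationary} if it is invariant under shifts. It is \emph{reversible} if it is also invariant under $g(\cdot)\mapsto g(-\cdot)$. We write $|\mu|$ for the mass of $\mu$. For an integer $W\ge1$, put
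\[
R_W(t)=\frac1W\sum_{j=W+1}^{2W}\frac{\sin jt}{j}\quad\text{if }s>1/3,\qquad R_W=0\quad\text{if }s=1/3 .
\]
Note that $\int_{-\pi}^\pi R_W^2\le\pi W^{-3}$. Constants may depend on $\zeta$ but never on $W$.

\begin{lemma}[Coupled waves]\label{waves}
There are a stationary process $r$ with paths in $\mathcal G_\zeta$ and a number $b_W\ge C^{-1}W^{-\gamma}$ such that
\[
\Phi(t):=\E\Big\{r(t)r(0)\log\frac{r(t)}{r(0)}\Big\}=b_W\{\sin t-R_W(t)\}.
\]
\end{lemma}

\begin{proof}
For positive integers $j,j'$, put $(\omega_1,\omega_2,\omega_3)=(j,j',-j-j')$ and $\alpha_l=\zeta_1|\omega_l|^{-s}$, where $\zeta_1>0$ is a small constant. A \emph{triple} is the process
\[
\sum_{l=1}^3\alpha_l\cos(\omega_la+\Theta_l),
\]
where the phases have density $1+\rho\sin(\Theta_1+\Theta_2+\Theta_3)$ relative to the uniform law and $|\rho|\le1$. It is stationary because $\sum_l\omega_l=0$. The law of its value at zero does not depend on $\rho$, since negating all phases preserves that value and negates the sine.

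Let $r$ be one plus a finite or countable sum of independent triples, with total amplitude at most $1/2$. Write $\ell(x)=x\log x$. By stationarity,
\[
\Phi(t)=\E\big[\ell(r(0))\{r(-t)-r(t)\}\big]=2\sum\alpha_l\sin(\omega_lt)\,\E\{\ell(r(0))\sin\Theta_l\},
\]
where the sum runs over all modes of all triples. Let $\E_0$ denote expectation when all phases are independent and uniform. Since $r(0)$ is even in each phase, expanding the sine in the density of one triple gives
\begin{align*}
\E\{\ell(r(0))\sin\Theta_1\}&=\rho\,\E_0\{\ell(r(0))\sin^2\Theta_1\cos\Theta_2\cos\Theta_3\}=\rho\,\alpha_2\alpha_3J,\\
J&=\E_0\{r(0)^{-1}\sin^2\Theta_1\sin^2\Theta_2\sin^2\Theta_3\}\ge1/12 .
\end{align*}
The second equality is integration by parts in $\Theta_2$ and $\Theta_3$, with $\ell''(x)=1/x$. The other two modes are symmetric. The number $J$ does not depend on any of the $\rho$'s, so we may choose $\rho=1/(12J)$ for each triple. Then
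\begin{equation}\label{triple}
\Phi(t)=\frac{\zeta_1^3}{6}\sum_{\text{triples}}\frac{D_{j,j'}(t)}{\{jj'(j+j')\}^s},\qquad D_{j,j'}(t)=\sin jt+\sin j't-\sin(j+j')t .
\end{equation}

\emph{Case $s=1/3$.} Use the triples $j=j'=2^i$, $i\ge0$. For all values of the phases,
\[
|r(a)-r(b)|\le C\zeta_1\sum_i2^{-i/3}\min(1,2^i|a-b|)\le C\zeta_1|a-b|^{1/3},
\]
and the total amplitude is at most $C\zeta_1$. So $r\in\mathcal G_\zeta$ for small $\zeta_1$. The sum in \eqref{triple} is a positive multiple of the telescoping series
\[
\sum_{i\ge0}\{2^{-i}\sin2^it-2^{-i-1}\sin2^{i+1}t\}=\sin t .
\]

\emph{Case $s>1/3$.} Give $D_{j,j'}$ the weight $\{jj'(j+j')\}^s$. The functions $\Delta_j(t)=j\sin t-\sin jt$ satisfy
\[
\Delta_1=0,\qquad\Delta_{j+j'}=\Delta_j+\Delta_{j'}+D_{j,j'} .
\]
Removing one unit at a time writes $\Delta_j$ as a sum of $D$'s with total weight at most $Cj^{2s+1}$. Splitting repeatedly into nearly equal halves gives total weight at most $\sum_{i\ge0}2^i(2j2^{-i})^{3s}\le Cj^{3s}$. The better choice has weight at most $Cj^{\gamma+1}$. Consequently
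\[
\sin t-R_W(t)=\frac1W\sum_{j=W+1}^{2W}\frac{\Delta_j(t)}{j}
\]
is a nonnegative combination of $D$'s with total weight at most $CW^\gamma$. Choose one term at random, with probability proportional to its contribution to this total, and let $r$ be one plus the corresponding triple. Then $r$ is stationary and lies in $\mathcal G_\zeta$ for small $\zeta_1$. Averaging \eqref{triple} proves the claim.
\end{proof}

We say that a symmetric function $\Gamma$ on $[0,1]^2$ has \emph{cost at most $m$} if
\begin{equation}\label{cost}
\Gamma(a,b)=\int\rho(g)\,g(a)g(b)\,d\nu(g)
\end{equation}
for a reversible measure $\nu$ on $\mathcal G_\zeta$ with $|\nu|\le m$ and a measurable $\rho$ with $|\rho|\le1$. In that case $|\Gamma|\le4m$. Cost bounds scale with the absolute value of a constant factor. They add under sums, by adding the measures and taking a Radon--Nikodym derivative.

\begin{lemma}[Representation of symmetric functions]\label{represent}
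Let $(\xi_1,\xi_2)$ be jointly stationary periodic processes and let $\chi$ be any random variable on the same space, with $\|\xi_1\|_s,\|\xi_2\|_s,|\chi|\le C_0$. Let $\Gamma$ be the symmetric part of $\varphi(a,b)\,\E\{\chi\,\xi_1(a)\xi_2(b)\}$.
\begin{enumerate}
\item[(a)] If $\varphi(a,b)=\cos(j_1a+t_1)\cos(j_2b+t_2)$ with integers $j_1,j_2$, then $\Gamma$ has cost at most $C(1+|j_1|)^s(1+|j_2|)^s$.
\item[(b)] If $\varphi\in C^\infty([0,1]^2)$, then $\Gamma$ has cost at most $C_\varphi$.
\end{enumerate}
The constants depend on $(\xi_1,\xi_2,\chi)$ only through $C_0$.
\end{lemma}

\begin{proof}
For (a), take uniform phases $\Theta_1,\Theta_2$, independent of each other and of $(\xi_1,\xi_2,\chi)$. Set
\[
g(a)=1+\sum_{l=1}^2\alpha_l\,\xi_l(a)\cos(j_la+\Theta_l),\qquad\alpha_l=\zeta_2(1+|j_l|)^{-s}.
\]
This process is stationary and lies in $\mathcal G_\zeta$ for a small constant $\zeta_2$. Terms of $g(a)g(b)$ that do not involve both phases drop out of the following expectation, so
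\[
\E\{\chi\cos(\Theta_1-t_1)\cos(\Theta_2-t_2)\,g(a)g(b)\}=\tfrac12\alpha_1\alpha_2\,\Gamma(a,b).
\]
Thus $\Gamma$ is the integral of $g(a)g(b)$ against a signed measure dominated by $2C_0/(\alpha_1\alpha_2)$ times the law of $g$. Adding its reflection makes the dominating measure reversible, which gives \eqref{cost}.

For (b), extend $\varphi$ to a smooth doubly periodic function. Its Fourier coefficients decay faster than any power, so the bounds from (a) are summable.
\end{proof}

\begin{lemma}[Two populations]\label{two}
Let Assumption~\ref{reference} hold with $\mathcal A=[0,1]$, and let $s\ge1/3$ and $\delta>0$. There are constants $\epsilon_1>0$ and $C_1$ with the following property. If $W\ge1$ is an integer and $\epsilon=\|\vartheta_1-\vartheta_0\|\le\epsilon_1W^{-\gamma}$, there are $\delta$-local models with parameters $\vartheta_0,\vartheta_1$ and pair laws $\Pp_0,\Pp_1$ such that:
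\begin{enumerate}
\item[(i)] $(X,A_1,\bY_1)$ has the same law in both models.
\item[(ii)] $\chi^2(\Pp_1,\Pp_0)\le C_1\epsilon^2W^{-3}$. If $s=1/3$, then $\Pp_0=\Pp_1$.
\item[(iii)] In each model, given $X$, one \emph{principal} pair of curves has probability at least $1-C_1\epsilon W^\gamma$.
\item[(iv)] Both models satisfy Assumption~\ref{rank}. They still do if the law of the curves given $X$ is replaced by any law on the same set of curves that gives the principal pair probability at least $1-8C_1\epsilon W^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build the law of the curves separately for each support point $x$ and suppress $x$ from the notation. The proof has five steps.

\medskip\noindent\textbf{1. Reduction to three functions.}
Let $f_*$ be the reference dose density. For $j=0,1$ put
\[
\eta^j=\eta(x;\vartheta_j),\qquad\lambda_j=1/\eta_1^j,\qquad e_j=\lambda_j(\eta^0-\eta^j)^\top\bQ^* .
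\]
Then $e_0=0$ and $|\lambda_1-\lambda_0|\le C\epsilon$. The function $e_1$ is a linear combination of $Q_Y^*$ and $Q_Z^*$ with coefficients $O(\epsilon)$.

A \emph{type} is a pair $(g,c)\in\mathcal G_{3\zeta}\times[-\zeta,\zeta]$. In model $j$ its curves are
\begin{equation}\label{types}
Q_Z=Q_Z^*,\qquad Q_Y=Q_Y^*+q_j,\qquad q_j=e_j+c+\lambda_j\log g .
\end{equation}
We have $\|q_j\|_s\le C(\epsilon+\zeta)$ with $C$ independent of $\zeta$. Fix $\zeta$ small, and then take $\epsilon_1$ small. The models are then $\delta$-local, all outcome probabilities stay away from zero and one, and the product of two members of $\mathcal G_\zeta$ lies in $\mathcal G_{3\zeta}$. By \eqref{softmax}, in both models the dose density of a type is $f_*g/\langle g\rangle$, where $\langle g\rangle=\int_0^1f_*g$.

For a finite measure $\mu$ on types, define
\begin{align*}
P(a,b)&=\int g(a)g(b)\,d\mu,\\
U(a,b)&=\int g(a)g(b)\,q_j(a)\,d\mu,\\
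T(a,b)&=\int g(a)g(b)\,q_j(a)q_j(b)\,d\mu .
\end{align*}
Let $M$ and $S$ be the antisymmetric and symmetric parts of $U$, and write $\mathcal L_j\mu=(M,S,T)$. This map is linear in $\mu$.

Draw the type from the probability measure proportional to $\langle g\rangle^2d\mu$. Let $\pi_Y(a,y)$ and $\pi_Z(a,z)$ be the reference Bernoulli probabilities, and put $\sigma=2y-1$ and $\sigma'=2y'-1$. The density of a pair at $(a,y,z;b,y',z')$ is
\begin{equation}\label{density}
\begin{split}
\frac{f_*(a)f_*(b)\pi_Z(a,z)\pi_Z(b,z')}{\int\langle g\rangle^2d\mu}
\big\{&\pi_Y(a,y)\pi_Y(b,y')P(a,b)+\sigma\sigma'T(a,b)\\
&+\sigma\pi_Y(b,y')U(a,b)+\sigma'\pi_Y(a,y)U(b,a)\big\}.
\end{split}
\end{equation}
The denominator equals $\iint f_*(a)f_*(b)P(a,b)\,da\,db$. We therefore seek measures $\mu_0,\mu_1$ with the same $P$ for which $\mathcal L_0\mu_0$ is close to $\mathcal L_1\mu_1$.

\medskip\noindent\textbf{2. The effect of changing the parameter.}
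Suppose that the $g$-marginal of $\mu$ is reversible. We claim that
\begin{equation}\label{switch}
\mathcal L_1\mu-\mathcal L_0\mu=\big(\sin(a-b)\,\Gamma_1,\ \Gamma_2,\ \Gamma_3\big),
\end{equation}
where each $\Gamma_l$ has cost at most $C\epsilon|\mu|$.

Reflection about $(a+b)/2$ shows that $\int g(a)g(b)\log\{g(a)/g(b)\}\,d\mu=0$. Hence we may take
\[
\Gamma_1(a,b)=\frac{e_1(a)-e_1(b)}{2\sin(a-b)}\,P(a,b).
\]
Since $|a-b|\le1<\pi$, the first factor is a combination of two fixed smooth symmetric functions with coefficients $O(\epsilon)$. For $S$ and $T$, substitute $q_0=c+\lambda_0\log g$ and $q_1-q_0=e_1+(\lambda_1-\lambda_0)\log g$. In all three cases $\Gamma_l$ is a symmetric sum of a bounded number of terms
\[
O(\epsilon)\,\varphi(a,b)\int\chi\,\xi_1(a)\xi_2(b)\,d\mu ,
\]
where $\chi\in\{1,c\}$, $\xi_1,\xi_2\in\{g,g\log g\}$, and $\varphi$ belongs to a fixed finite list of smooth functions. Lemma~\ref{represent}(b) proves the claim.

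\medskip\noindent\textbf{3. Compensation.}
For symmetric $\Gamma$, put
\[
\bar\Gamma(a)=\int_0^1R_W(a-b)\,\Gamma(a,b)f_*(b)\,db .
\]
Let $\Gamma_1,\Gamma_2,\Gamma_3$ have cost at most $m$. We construct measures $\mu_0,\mu_1$ of mass at most $CW^\gamma m$ with the same $P$, such that $\mu_1$ has a reversible $g$-marginal and
\begin{equation}\label{compensate}
\mathcal L_0\mu_0-\mathcal L_0\mu_1=\big(\{\sin(a-b)-R_W(a-b)\}\Gamma_1,\ \ \Gamma_2+\bar\Gamma_1(a)+\bar\Gamma_1(b),\ \ \Gamma_3\big).
\end{equation}
The terms in $\bar\Gamma_1$ will serve to match the laws of a single patient.

Represent $\Gamma_1$ as in \eqref{cost}. By expanding $\sin j(a-b)$, we write $\bar\Gamma_1(a)$ as a sum of at most $2W$ terms
\[
(Wj)^{-1}\cos(ja+t)\int\chi(g)g(a)\,d\nu(g),\qquad W<j\le2W,\quad|\chi|\le2 .
\]
Lemma~\ref{represent}(a), with $\xi_2=1$ and $j_2=0$, shows that $\bar\Gamma_1(a)+\bar\Gamma_1(b)$ has cost at most $CW^{s-1}m\le CW^\gamma m$. We now set the three components of \eqref{compensate} in turn.

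\emph{The component $M$.} Take $r$ from Lemma~\ref{waves} and put $r^\pm(a)=r(\pm a)$. Let $g$ be distributed according to the measure $2\nu/(\lambda_0b_W)$, independently of $r$, and use the types $(gr^\pm,0)$. Give the two signs probabilities $\{1\pm\rho(g)\}/2$ in $\mu_0$, and probabilities $1/2$ in $\mu_1$. Then $\mu_1$ has a reversible marginal, and both masses are at most $CW^\gamma m$.

The function $\E\{r^\pm(a)r^\pm(b)\}$ does not depend on the sign. So the two measures have the same $P$, and the same contribution of $\log g$ to $M$. Reflection changes $\Phi$ to $-\Phi$. The difference in $M$ is therefore
\[
\frac{\lambda_0}{2}\cdot\frac{2}{\lambda_0b_W}\,\Phi(a-b)\int\rho(g)g(a)g(b)\,d\nu=\{\sin(a-b)-R_W(a-b)\}\Gamma_1(a,b).
\]
The signed measure $\mu_0-\mu_1$ has a density bounded by one relative to $\mu_1$. By Lemma~\ref{represent}, the differences created in $S$ and $T$ have cost at most $CW^\gamma m$.

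\emph{The component $S$.} The amount still needed in $S$ has cost at most $CW^\gamma m$. Represent it by a new pair $(\rho,\nu)$. Add to both measures a part with $g$-marginal $\nu/\zeta$, taking $c=\zeta\rho(g)$ in $\mu_0$ and $c=0$ in $\mu_1$. This supplies exactly the required difference in $S$. It leaves the differences in $P$ and $M$ unchanged. By Lemma~\ref{represent}, it changes the difference in $T$ by a function of cost at most $C|\nu|$.

\emph{The component $T$.} The amount still needed in $T$ has cost at most $CW^\gamma m$. Represent it by a new pair $(\rho,\nu)$, and let $\rho_+$ and $\rho_-$ be the positive and negative parts of $\rho$. Add to both measures a part with $g$-marginal $\nu/\zeta^2$. With an independent fair sign, take $c=\pm\zeta\sqrt{\rho_+(g)}$ in $\mu_0$ and $c=\pm\zeta\sqrt{\rho_-(g)}$ in $\mu_1$. Only the difference in $T$ changes, and it changes by the required amount. This proves \eqref{compensate}.

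\medskip\noindent\textbf{4. Iteration.}
The types added in Step 3 are themselves affected by the change of parameter, so we repeat the construction. Let $\mu_0^{(0)}=\mu_1^{(0)}$ be the unit mass at the type $(1,0)$, which gives the principal pair. Given $\mu_1^{(i)}$, obtain $\Gamma_1^{(i)},\Gamma_2^{(i)},\Gamma_3^{(i)}$ from Step 2, and then $\mu_0^{(i+1)},\mu_1^{(i+1)}$ from Step 3. The set of types and all constants are the same in every round, so
\[
|\mu_j^{(i+1)}|\le C\epsilon W^\gamma|\mu_1^{(i)}|,\qquad j=0,1 .
\]
Choose $\epsilon_1$ so that this factor is at most $1/2$, and define model $j$ by $\mu_j=\sum_{i\ge0}\mu_j^{(i)}$. The mass added after round zero is at most $C\epsilon W^\gamma$, and $1/2\le\langle g\rangle\le3/2$. This proves (iii).

The two measures have the same $P$. The symmetric function $\Gamma=\sum_i\Gamma_1^{(i)}$ satisfies $|\Gamma|\le C\epsilon$. By \eqref{switch} and \eqref{compensate},
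\begin{align*}
\mathcal L_1\mu_1-\mathcal L_0\mu_0&=\sum_{i\ge0}\Big[(\mathcal L_1-\mathcal L_0)\mu_1^{(i)}-\big\{\mathcal L_0\mu_0^{(i+1)}-\mathcal L_0\mu_1^{(i+1)}\big\}\Big]\\
&=\big(R_W(a-b)\,\Gamma,\ -\bar\Gamma(a)-\bar\Gamma(b),\ 0\big),
\end{align*}
and all series converge uniformly. Thus the two densities \eqref{density} differ only through
\[
U^\Delta(a,b)=R_W(a-b)\Gamma(a,b)-\bar\Gamma(a)-\bar\Gamma(b).
\]
This is zero if $s=1/3$. In general, $\int_{-\pi}^\pi R_W^2\le\pi W^{-3}$ and the Cauchy--Schwarz inequality give $\iint(U^\Delta)^2\le C\epsilon^2W^{-3}$. The densities are bounded away from zero, and (ii) follows.

The function $R_W(a-b)\Gamma(a,b)$ is antisymmetric, so $\int\bar\Gamma f_*=0$. Hence $\int U^\Delta(a,b)f_*(b)\,db=0$ for every $a$. Summing \eqref{density} over $(y',z')$ and integrating over $b$ proves (i).

\medskip\noindent\textbf{5. The rank condition.}
We have $\Psi_h(\vartheta)-\Psi_h(\vartheta')=\E[B_h\{\eta(X;\vartheta)-\eta(X;\vartheta')\}]$, where
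\[
B_h=-\iint K_h'(a-b)\,\phi(X,b)f(a)f(b)\{\bQ(a)-\bQ(b)\}^\top da\,db .
\]
The second column of $B_h$ is bounded uniformly over $h\le h_0$ and over types, because $Q_Z^*$ is Lipschitz and $\int|tK_h'(t)|\,dt\le C$. In model $j$, Lemma~\ref{bias} shows that $B_h\eta^j$ is uniformly bounded as well. As $\eta_1^j\ge C^{-1}$, the first column is also bounded.

The principal pair has dose density $f_*$, and its matrix $B_h$ is within $C\epsilon$ of the reference matrix. So for any law as in (iv), $\E(B_h\mid X)$ is within $C\epsilon_1$ of its reference value, uniformly in $h$. Since $\eta$ is Lipschitz in $\vartheta$, Assumption~\ref{rank} holds with constant $2\kappa-C\epsilon_1$. Decreasing $\epsilon_1$ proves (iv).
\end{proof}

In the next two proofs, and in the continuous case of Theorem~\ref{levels}, we decrease $\delta$ if necessary so that every $\delta$-local model satisfies Assumption~\ref{smooth}.

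\begin{proof}[\textbf{Proof of Theorem \ref{ident}(b)}]
Apply Lemma~\ref{two} with $W=1$ and smoothness $1/3$. This is permitted because the reference curves are $C^\infty$ and the lemma does not depend on the value of $L$. On $[0,1]$ we have $\|\cdot\|_s\le\|\cdot\|_{1/3}$. The two models are therefore $\delta$-local members of $\mathcal P_s$, and $\Pp_0=\Pp_1$.
\end{proof}

We use two standard inequalities (Tsybakov, 2009, Chapter 2). First, $\mathrm{TV}(\Pp_0^N,\Pp_1^N)\le\{N\chi^2(\Pp_1,\Pp_0)\}^{1/2}$. Second, suppose that two laws for the data are at total variation distance at most $t$ and correspond to parameter values at distance $\epsilon$. Then any estimator has error at least $\epsilon/2$ with probability at least $(1-t)/2$ under one of them.

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $W=\lceil N^{1/(2\gamma+3)}\rceil$ and $\epsilon=\epsilon_0W^{-\gamma}$, with a small constant $\epsilon_0\le\epsilon_1$. Obtain $\vartheta_1$ by adding $\epsilon$ to coordinate $l$ of $\vartheta_0$. The models of Lemma~\ref{two} belong to $\mathcal P_s$ and satisfy
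\[
N\chi^2(\Pp_1,\Pp_0)\le C_1\epsilon_0^2NW^{-2\gamma-3}\le C_1\epsilon_0^2\le1/4 .
\]
The risk is therefore at least $\epsilon/8$ in one of them.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ident}(c)}]
Fix a support point of $X$. Use the curves \eqref{types} with $c=0$ and $g=e^u$, where $u\in(-\zeta,\zeta)^{\mathcal A}$. They are $\delta$-local when $\zeta$ and $\|\vartheta_1-\vartheta_0\|$ are small. Draw $u$ from the law proportional to $\langle g\rangle^kd\mu$, where $\langle g\rangle=\sum_af_*(a)g(a)$. As in \eqref{density}, the law of $k$ patients is the same function in both models of the tensor
\[
\int\bm v_j(u)^{\otimes k}\,d\mu(u),\qquad\bm v_j(u)=\big(e^{u(a)},\ e^{u(a)}q_j(a)\big)_{a\in\mathcal A}.
\]
The monomials of degree $k$ in the coordinates of $\bm v_0(u)$ are
\[
\prod_{a}\{\lambda_0u(a)\}^{l_a}e^{(i_a+l_a)u(a)},\qquad\sum_a(i_a+l_a)=k .
\]
These are distinct products of powers and exponentials, so they are linearly independent on every open set. Hence the tensors $\bm v_0(u)^{\otimes k}$ span the space of symmetric tensors. Choose $u_1,\dots,u_m$ for which they form a basis.

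As $\vartheta_1\to\vartheta_0$, we have $\bm v_1(u_i)\to\bm v_0(u_i)$. For all $\vartheta_1$ near $\vartheta_0$, the tensors $\bm v_1(u_i)^{\otimes k}$ are thus also a basis, and
\[
\sum_i\bm v_0(u_i)^{\otimes k}=\sum_ip_i\,\bm v_1(u_i)^{\otimes k}
\]
with coefficients $p_i$ close to one. Put mass $p_i>0$ at $u_i$. The resulting law of the data does not depend on $\vartheta_1$. Finally, intersect the neighborhoods over the finitely many support points.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{levels}}]
\emph{Upper bound in (a).} Since $\Omega$ is bounded, we may assume $\sqrt d<n\le d$. Let $N'$ be the number of levels with at least two patients. Apply Algorithm 1 to the first two patients of each such level, returning any point of $\Omega$ if $N'=0$. Given $N'$, these levels are a simple random sample without replacement. The averages in the proof of Theorem~\ref{upper} have the same means as under sampling with replacement, and no larger variances. The conditional risk is therefore at most $C(N')^{-\gamma/(2\gamma+3)}$ when $N'\ge1$. Next,
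\[
\E N'\ge d\binom n2d^{-2}(1-1/d)^{n-2}\ge N/C .
\]
Multinomial counts are negatively associated, so increasing functions of two different counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Thus $\operatorname{Var}N'\le\E N'$ and $\Pr(N'<\E N'/2)\le C/N$. The bound follows.

\emph{Lower bounds in (a) and (b).} For (a), take the two models in the proof of Theorem~\ref{lower}, with the present value of $N$. For (b), take those in the proof of Theorem~\ref{ident}(b), with one coordinate changed by a small constant $\epsilon=\epsilon_0$. Under hypothesis $j$, draw the curves of the $d$ levels independently from their law in model $j$.

The covariates $V_1,\dots,V_n$ have the same law under both hypotheses. The probability that some level has three or more patients is at most $n^3/(6d^2)\le1/6$. Otherwise, given the covariates, the data consist of independent single patients and $N'$ independent pairs, and $\E N'\le N$. Single patients have the same law under both hypotheses by Lemma~\ref{two}(i). So the two mixtures are at total variation distance at most
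\[
1/6+\{N\chi^2(\Pp_1,\Pp_0)\}^{1/2}\le1/4
\]
when $\epsilon_0$ is small. Under one mixture, any estimator of the changed coordinate has error at least $\epsilon/2$ with probability at least $3/8$.

By Lemma~\ref{two}(iii) and Markov's inequality, the fraction of levels without the principal pair exceeds $8C_1\epsilon_0$ with probability at most $1/8$. Outside this event, the realized curves belong to the class by Lemma~\ref{two}(iv). Some member of the class therefore has risk at least $\epsilon/8$.

The last statement of (a) follows from the two bounds, after discarding patients if $n>d$.

\emph{Part (c).} Choose $k$ with $k/(k+1)\ge1-\tau$. Take two models from Theorem~\ref{ident}(c) whose parameters differ in one coordinate by a fixed $\epsilon>0$, and draw the curves of the levels independently as above. Some level has more than $k$ patients with probability at most
\[
\frac{n^{k+1}}{(k+1)!\,d^k}\le\frac12 .
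\]
On the complement the two mixtures agree. The risk is at least $\epsilon/8$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78:159--168.
\item Chernozhukov, V., Fern\'andez-Val, I., Hoderlein, S., Holzmann, H., and Newey, W. (2015). Nonparametric identification in panels using quantiles. \emph{Journal of Econometrics}, 188:378--392.
\item Chernozhukov, V., Fern\'andez-Val, I., and Newey, W. (2019). Nonseparable multinomial choice models in cross-section and panel data. \emph{Journal of Econometrics}, 211:104--116.
\item Constantin, P., E, W., and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Communications in Mathematical Physics}, 165:207--209.
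\item Eyink, G. L. (1994). Energy dissipation without viscosity in ideal hydrodynamics I. Fourier analysis and local energy transfer. \emph{Physica D}, 78:222--240.
\item Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152.
\item Hoderlein, S. and White, H. (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics}, 168:300--314.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics}, 11:286--295.
\item Kahane, J.-P. (2005). Sur l'\'equation fonctionnelle $\int_{\mathbb T}(\psi(t+s)-\psi(s))^3\,ds=\sin t$. \emph{Comptes Rendus Math\'ematique}, 341:141--145.
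\item Luckett, D. J., Laber, E. B., and Kosorok, M. R. (2017). Estimation and optimization of composite outcomes. arXiv:1711.10581.
\item Powell, J. L., Stock, J. H., and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica}, 57:1403--1430.
\item \emph{Sharp regularity thresholds for determining the winding number from Fourier moduli} (2026). arXiv:2612.23661.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Laan, L., Bibaut, A., and Kallus, N. (2025). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.
\item Wang, C. and Wang, L. (2024). Adaptive weight learning for multiple outcome optimization with continuous treatment. arXiv:2402.11092.
\item Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
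\end{list}

\end{document}
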